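# The Complexity of Approximating a Sum of Many Ratios under Fixed-Point Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a sum of $m$ convex-over-concave ratios over the common fixed points of firmly nonexpansive operators, where the denominators take values in $[1,\kappa]$. We determine how the cost of an $\alpha$-approximate solution grows with $m$. For $\alpha\ge\kappa$ it is polynomial. For $1<\alpha<\kappa$ it is $e^{\Theta(mr)}$ up to polynomial factors, where
$$r=\gamma^2\ln\frac e\gamma\,\ln\Big(1+\frac{1-1/\kappa}{\alpha-1}\Big),\qquad \gamma=\frac{\kappa-\alpha}{\kappa-1},$$
and the implied constants are absolute. As $\kappa\to\infty$, the optimal base of the exponential tends to exactly $\alpha/(\alpha-1)$. The upper bounds are attained by a subgradient splitting method that solves no subproblems. The lower bounds hold for linear ratios, even against randomized methods that solve arbitrary convex subproblems exactly. For explicit linear instances, every factor below $\kappa$ is NP-hard. Finally, we show that an incremental method of Prangprakhon and Nimana, stated to find global minimizers, has worst-case approximation factor exactly $\kappa$.

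## 1 Introduction

Objectives that add up many ratios arise in economics, signal processing and machine learning [17]. A single convex-over-concave ratio is quasi-convex, but a sum of such ratios need not be. This raises the question of what can be guaranteed, and at what cost, when the number of ratios is large.

We consider the problem
$$\text{minimize}\quad F(x):=\sum_{i=1}^m\frac{f_i(x)}{g_i(x)}\qquad\text{subject to}\quad x\in C:=X\cap\bigcap_{i=1}^m\operatorname{Fix}T_i, \tag{SP}$$
where $m\ge2$ and, for given $\kappa>1$ and $\Lambda\ge1$, the following hold:

- **(A1)** $X\subset\mathbb R^k$ is a closed box or ball of diameter at most $\Lambda$, each $T_i:\mathbb R^k\to\mathbb R^k$ is firmly nonexpansive, and $C\neq\emptyset$;
- **(A2)** $f_i:\mathbb R^k\to\mathbb R$ is convex and $0\le f_i\le\Lambda$ on $X$;
- **(A3)** $g_i:\mathbb R^k\to\mathbb R$ is concave and $1\le g_i\le\kappa$ on $X$;
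- **(A4)** the subgradients of $f_i$ and $-g_i$ at points of $X$ have norm at most $\Lambda$.

Denominators with values in $[N,M]$ satisfy (A3) with $\kappa=M/N$ after scaling. We write $\theta^*$ for the optimal value and $x^*$ for a minimizer.

### 1.1 Existing Methods for Sums of Ratios

One ratio can be minimized by Dinkelbach's method [6]. Sums of ratios are NP-hard to minimize exactly [9, 11]. They are usually treated by branch-and-bound [3] or by approximation schemes for fixed $m$, such as those of Depetrini and Locatelli [5] and Mittal and Schulz [12]. The bounds for these schemes are exponential in $m$. We are not aware of earlier work that identifies the best factor attainable in polynomial time as $m$ grows, or the optimal rate of exponential growth.

### 1.2 Incremental Schemes with Fixed-Point Constraints

Yamada [18] described constraint sets by nonexpansive operators in order to avoid difficult projections. In this framework, Prangprakhon and Nimana [15] introduced splitting methods that use only subgradients of the numerators and denominators. For large $m$ they proposed the *incremental fixed-point subgradient splitting method* (IFSSM), and stated that a subsequence of its iterates converges to a global minimizer. Section 5 shows that this statement fails. Their question of what such a direct method can achieve is the subject of this paper, and their constant $M/N$ turns out to be the exact threshold.

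### 1.3 Related Techniques

We use the oracle model of Nemirovski and Yudin [13]. Switching between feasibility and objective steps is due to Polyak [14]. One of our constructions is a form of random scalarization, familiar in multiobjective optimization [10]. Lower bounds based on half-space depth appear in Basu and Oertel [2]. Exact trade-offs between exponential time and approximation are known for discrete subset problems; see Esmer et al. [7].

### 1.4 Contributions of the Paper

Let $E(\alpha,\kappa)$ be the optimal exponent, per ratio, of the cost of an $\alpha$-approximation (Definition 1).

1. **The exponent for all parameters.** We prove $r/2560\le E(\alpha,\kappa)\le2048\,r$ for all $1<\alpha<\kappa$, and $E(\alpha,\kappa)=0$ for $\alpha\ge\kappa$ (Theorems 7 and 12). The upper bounds come from a new splitting method.
2. **The exact base.** We prove $\lim_{\kappa\to\infty}E(\alpha,\kappa)=\ln\frac{\alpha}{\alpha-1}$. With no bound on $\kappa$, the optimal number of quasi-convex subproblems is $\big(\frac\alpha{\alpha-1}\big)^{m-1}$ within a factor $O(m^2\ln m)$, for every $m$ and $\alpha$ (Theorem 13).
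3. **Explicit instances.** For linear ratios over a polytope, $\kappa$ is the exact threshold of polynomial-time approximability unless P = NP (Theorem 14).
4. **The guarantee of the IFSSM.** Its worst-case factor is exactly $\kappa$ (Theorem 15).

### 1.5 Organization

Section 2 collects definitions and known results. Section 3 presents the method and the upper bounds, and Section 4 proves the lower bounds. Section 5 treats the IFSSM, and Section 6 concludes.

## 2 Preliminaries

We denote by $P_K$ the metric projection onto a nonempty closed convex set $K$. It is firmly nonexpansive. Every firmly nonexpansive $T$ is continuous and satisfies
$$\|Tx-z\|^2\le\|x-z\|^2-\|Tx-x\|^2\qquad(z\in\operatorname{Fix}T); \tag{1}$$
see [4]. We write $f_i'(x)$ and $h_i'(x)$ for subgradients of $f_i$ and $-g_i$ at $x$. Throughout, $\alpha>1$ and $\rho:=1-1/\kappa$. For $\alpha<\kappa$ we put
$$\gamma:=\frac{\kappa-\alpha}{\kappa-1}\in(0,1),\qquad r:=\gamma^2\ln\frac e\gamma\,\ln\Big(1+\frac{\rho}{\alpha-1}\Big).$$
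Note that $\gamma^2\le\gamma^2\ln(e/\gamma)\le1$.

**Definition 1.** For $\varepsilon\in(0,1]$, a point $x\in X$ is an *$(\alpha,\varepsilon)$-solution* if
$$F(x)\le\alpha\theta^*+\varepsilon\qquad\text{and}\qquad\max_i\|T_ix-x\|\le\varepsilon .$$
An *evaluation* at $x$ returns $T_ix$, $f_i(x)$, $g_i(x)$, $f_i'(x)$ and $h_i'(x)$ for all $i$. We define $E(\alpha,\kappa)$ as the infimum of all $E\ge0$ with the following property. There are a polynomial $P$ and a randomized method that, for every instance and every $\varepsilon$, finds an $(\alpha,\varepsilon)$-solution with probability at least $1/2$ using at most $e^{Em}P(m,k,\Lambda,1/\varepsilon)$ evaluations.

We use two known results.

**Proposition 2** (Helly). *If finitely many convex subsets of $\mathbb R^k$ have empty intersection, then some subfamily of at most $k+1$ of them has empty intersection.*

A *projection game* consists of a bipartite graph with sides $U$ and $W$, finite label sets $\Sigma_U$ and $\Sigma_W$, and a map $\phi_{ab}:\Sigma_U\to\Sigma_W$ for each edge $(a,b)$. A labeling of the vertices satisfies the edge $(a,b)$ if $\phi_{ab}$ sends the label of $a$ to the label of $b$. The *value* of the game is the largest fraction of edges satisfied by one labeling.

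**Proposition 3** ([1, 16]; see [8] for regularity). *For every $\delta>0$, it is NP-hard to distinguish projection games of value $1$ from those of value at most $\delta$, even if all vertices of $U$ have the same degree.*

## 3 Majorized Fixed-Point Subgradient Splitting Method

A *majorant* is a function $\psi(u,v)$ with two properties:

- it is the maximum of two affine functions $au-bv+c$ with $0\le a\le1$ and $b\ge0$;
- $\psi(u,v)\ge u/v$ on $[0,\Lambda]\times[1,\kappa]$.

For a tuple $\Psi=(\psi_1,\dots,\psi_m)$ of majorants, the function
$$H_\Psi(x):=\sum_{i=1}^m\psi_i(f_i(x),g_i(x))$$
is convex and satisfies $H_\Psi\ge F$ on $X$. Let $(a_i,b_i)$ be the coefficients of a piece of $\psi_i$ that is active at $(f_i(x),g_i(x))$. Then
$$d_\Psi(x):=\sum_{i=1}^m\big(a_if_i'(x)+b_ih_i'(x)\big)\in\partial H_\Psi(x).$$
On $X$ we have $\|d_\Psi\|\le G_\Psi:=m\Lambda(1+\bar b)$, where $\bar b$ is the largest coefficient $b$ in $\Psi$.

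The method uses lists $\mathcal L(S)$ of tuples, indexed by a guess $S$ of $\theta^*$. They are constructed in Subsection 3.2.

> **Algorithm 1: Majorized Fixed-Point Subgradient Splitting Method (MFSSM)**
>
> **Initialization:** Put $\delta=\varepsilon/(2\alpha)$. Make one run for each $S\in\{\delta,2\delta,\dots,\lceil m\Lambda/\delta\rceil\delta\}$ and each $\Psi\in\mathcal L(S)$. A run starts at any $x^1\in X$ and uses $\eta=\varepsilon/(2G_\Psi^2)$.
>
> **Iterative step:** For $n=1,\dots,\lfloor(2G_\Psi\Lambda/\varepsilon)^2\rfloor+1$:
>
> **Step 1.** If $\|T_jx^n-x^n\|>\varepsilon$ for some $j$, set $x^{n+1}=P_XT_jx^n$.
>
> **Step 2.** Otherwise, record $x^n$ and set $x^{n+1}=P_X\big(x^n-\eta\,d_\Psi(x^n)\big)$.
>
> **Output:** A point with the least value of $F$ among those recorded in all runs.

### 3.1 General Convergence

We say that $\mathcal L(S)$ *covers* a point $(u,v)\in[0,\Lambda]^m\times[1,\kappa]^m$ if some tuple in the list satisfies $\sum_i\psi_i(u_i,v_i)\le\alpha S$. Since $0\le\theta^*\le m\Lambda$, the algorithm tries some $S\in[\theta^*,\theta^*+\delta]$.

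**Lemma 4.** *If, for such an $S$, the list $\mathcal L(S)$ covers the point $(f_i(x^*),g_i(x^*))_{i\le m}$, then the MFSSM outputs an $(\alpha,\varepsilon)$-solution.*

**Proof.** Consider a run with $H_\Psi(x^*)\le\alpha S\le\alpha\theta^*+\varepsilon/2$, and write $G=G_\Psi\ge1$. Suppose that every recorded point satisfies $H_\Psi(x^n)>H_\Psi(x^*)+\varepsilon/2$.

By (1), Step 1 decreases $\|x^n-x^*\|^2$ by at least $\varepsilon^2$. By the subgradient inequality, Step 2 decreases it by at least $\eta\varepsilon-\eta^2G^2=\varepsilon^2/(4G^2)$. The total decrease over the run then exceeds $\Lambda^2$, which is impossible.

Hence some recorded point has $F(x^n)\le H_\Psi(x^n)\le\alpha\theta^*+\varepsilon$. All recorded points satisfy the residual condition. ∎

### 3.2 Construction of the Lists

The first two lists are efficient when $\alpha$ is not close to $\kappa$.

**Lemma 5.** *Let $S>0$.*

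*(i) There is a random list of $\lceil(\frac\alpha{\alpha-1})^{m-1}\rceil$ tuples that covers any given point with $\sum_iu_i/v_i\le S$ with probability at least $1-1/e$.*

*(ii) There is a list of $\lceil\ln\kappa/\ln\alpha\rceil^m$ tuples that covers every such point.*

**Proof.** (i) For $t\ge0$, the function $\max\{t,\;u-t(v-1)\}=t+\max\{0,\;u-tv\}$ is a majorant, and it equals $t$ when $u/v\le t$. Draw $w$ uniformly from the unit simplex of $\mathbb R^m$, and use these majorants with $t_i=\alpha Sw_i$.

Put $\theta_i=u_i/v_i$. If $t_i\ge\theta_i$ for all $i$, then $\sum_i\psi_i(u_i,v_i)=\alpha S$. The set of such $w$ is a translate of the simplex scaled by $1-\sum_i\theta_i/(\alpha S)$. Therefore
$$\Pr\{\alpha Sw_i\ge\theta_i\text{ for all }i\}\ge(1-1/\alpha)^{m-1}. \tag{2}$$
Independent draws give the claim.

(ii) For $\ell\ge1$, let $\psi_\ell(u,v)=\max\{u/\ell,\;u/\ell+\Lambda(\ell-v)\}$. This is a majorant, because $u/v-u/\ell\le\Lambda(\ell-v)$ when $v<\ell$. Take all tuples with $\ell_i\in\{\alpha^j:0\le j<\lceil\ln\kappa/\ln\alpha\rceil\}$. One of them has $\ell_i\le v_i\le\alpha\ell_i$ for all $i$, and then $\psi_{\ell_i}(u_i,v_i)\le\alpha u_i/v_i$. ∎

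Near the threshold a much shorter list suffices. If the objective is spread over many ratios, a single tuple improves on the factor $\kappa$. Otherwise, it is enough to locate a small part of the objective approximately.

**Lemma 6.** *Let $S>0$ and $0<\gamma\le1/32$, and put $n=\lceil512\gamma^2m/\kappa\rceil$. There is a list of at most $1+m\gamma^{-n}$ tuples that covers every point with $\sum_iu_i/v_i\le S$.*

**Proof.** For $0<\sigma\le1/2$ and $t\ge0$, define
$$\psi_{\sigma,t}(u,v):=\max\{(1-\sigma\rho)u,\;u-\sigma t(v-1)\}+2\sigma^2\rho t .$$
If $1/v\le1-\sigma\rho$, the first piece is at least $u/v$. Otherwise $v-1\le2\sigma\rho$, and so $\psi_{\sigma,t}(u,v)\ge u\ge u/v$. Thus $\psi_{\sigma,t}$ is a majorant.

Suppose that $u\le\theta v$. The first piece is at most $\kappa\theta-\sigma(\kappa-1)\theta$. The second is at most $\theta v-\sigma t(v-1)$, which is affine in $v$, with values $\theta$ at $v=1$ and $\kappa\theta-\sigma(\kappa-1)t$ at $v=\kappa$. Hence
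$$\psi_{\sigma,t}(u,v)\le\kappa\theta-(\kappa-1)\sigma\Big(\min\{\theta,t\}-\frac{2\sigma t}{\kappa}\Big).$$
Given the point to be covered, choose $\theta_i\ge u_i/v_i$ with $\sum_i\theta_i=S$. Since $\alpha=\kappa-\gamma(\kappa-1)$, the tuple $(\psi_{\sigma,t_i})_i$ covers the point provided that
$$\Gamma:=\sigma\sum_{i=1}^m\Big(\min\{\theta_i,t_i\}-\frac{2\sigma t_i}{\kappa}\Big)\ge\gamma S .$$
Put $\beta=\kappa S/(32\gamma m)$. We consider two cases.

**Case 1.** Assume that $\sum_i\min\{\theta_i,\beta\}\ge S/2$. Take $\sigma=4\gamma$ and $t_i=\beta$ for all $i$. Then $\Gamma\ge4\gamma(S/2-S/4)=\gamma S$. This case needs one tuple.

**Case 2.** Assume that $\sum_i\min\{\theta_i,\beta\}<S/2$. Give $\lfloor\theta_i/\beta\rfloor$ tokens to index $i$. Since $\beta\lfloor\theta_i/\beta\rfloor\ge\theta_i-\min\{\theta_i,\beta\}$, there are at least $S/(2\beta)=16\gamma m/\kappa$ tokens.

Independently of the point, split the indices into $R=\lceil m/\lceil\kappa\rceil\rceil$ groups of size at most $\lceil\kappa\rceil\le2\kappa$, and arrange the groups in a cycle. Put $D=\lceil32\gamma R\rceil\le R$. By averaging, some window of $D$ consecutive groups holds at least $512\gamma^2m/\kappa$ tokens, and hence at least $n$.

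Select $n$ tokens in this window, and let $n_j$ be the number selected in group $j$. Take $\sigma=1/8$, and $t_i=n_j\beta$ for $i$ in group $j$. If $l$ tokens of index $i$ are selected, then $\min\{\theta_i,t_i\}\ge l\beta$. Moreover, $\sum_it_i\le2\kappa n\beta$. It follows that
$$\Gamma\ge\tfrac18\big(n\beta-\tfrac12n\beta\big)=\frac{n\beta}{16}\ge\gamma S .$$

The tuple is determined by the window and the numbers $n_j$. Since $D-1\le32\gamma m/\kappa+1\le n/(16\gamma)+n$, the number of possibilities is at most
$$R\binom{D+n-1}{n}\le m\Big(e\Big(2+\frac1{16\gamma}\Big)\Big)^n\le m\gamma^{-n}.\qquad∎$$

**Theorem 7.** *The MFSSM gives the following bounds:*

*(i) $E(\alpha,\kappa)=0$ if $\alpha\ge\kappa$;*

*(ii) $E(\alpha,\kappa)\le\ln\frac{\alpha}{\alpha-1}$ for all $\kappa$;*

*(iii) $E(\alpha,\kappa)\le2048\,r$ if $\alpha<\kappa$.*

**Proof.** For fixed $\alpha$ and $\kappa$, all coefficients in the three lists are polynomially bounded in $m$ and $\Lambda$. The number of guesses $S$ and the length of each run are therefore polynomial in $m$, $\Lambda$ and $1/\varepsilon$. By Lemma 4, it remains to bound the sizes of the lists. Statement (i) follows from Lemma 5(ii), and statement (ii) from Lemma 5(i).

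For (iii), put $\xi=\rho/(\alpha-1)$. Then $\xi\ge1/\kappa$, so $\ln(1+\xi)\ge1/(2\kappa)$. If $\gamma\le1/32$, Lemma 6 gives
$$E(\alpha,\kappa)\le\frac{512\gamma^2\ln(1/\gamma)}{\kappa}\le1024\,r .$$
Now let $\gamma>1/32$. If $\kappa\ge2$, then $\frac\alpha{\alpha-1}\le1+2\xi$. If $\kappa<2$, concavity of the logarithm gives $\lceil\ln\kappa/\ln\alpha\rceil\le1+\frac{\kappa-1}{\alpha-1}\le1+2\xi$. In both cases Lemma 5 yields $E(\alpha,\kappa)\le2\ln(1+\xi)\le2048\,r$. ∎

The evaluation counts do not depend on $k$. Since the lists are explicit, the same exponents also bound the arithmetic work.

## 4 Lower Bounds for Arbitrary Methods

In this section we give the method more power. It knows all $f_i$ and $g_i$. In one *query*, it names any continuous quasi-convex function $\varphi:X\to\mathbb R$ and receives a minimizer of $\varphi$ over $C$. The method must work whichever minimizer is returned. Queries include projections onto $C$, proximal steps, Dinkelbach subproblems and the minimization of convex relaxations.

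### 4.1 A General Lower Bound

A finite family $\pi$ of triples $(\pi_j,\theta_j,v_j)$, with $\pi_j>0$, $\theta_j\ge0$ and $v_j\in[1,\kappa]$, is called *$\kappa$-admissible* if
$$\inf_{\mu\in\mathbb R}\ \sum_j\pi_j\,e^{\mu v_j(t-\theta_j)}\le e^{t}\qquad\text{for all }t\ge0. \tag{3}$$
For $t>\max_j\theta_j$ the infimum is zero, so only $t\le\max_j\theta_j$ needs checking. The *value* of the family is
$$V(\pi):=\sum_j\pi_je^{-\alpha\theta_j}.$$

Let $\Theta>0$ be an upper bound for the $\theta_j$. The hard instances are posed in $\mathbb R^{2m}$, with points $y=(u,v)$:
$$f_i(y)=u_i,\qquad g_i(y)=v_i,\qquad X=[0,\kappa\Theta]^m\times[1,\kappa]^m,\qquad T_i=P_C, \tag{4}$$
where $C\subset X$ is an unknown nonempty polytope.

**Proposition 8.** *Let $\pi$ be $\kappa$-admissible. Suppose that a randomized method makes at most $Q$ queries and, on every instance (4), returns with probability at least $1/2$ a point $y\in C$ with $F(y)\le\alpha\theta^*+1$. Then*
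$$Q+1\ge\frac{V(\pi)^m}{81\,m\,\lceil\alpha m\Theta\rceil}.$$
*Consequently, $E(\alpha,\kappa)\ge\ln V(\pi)$.*

**Proof.** Write $V=V(\pi)$, $L=\lceil\alpha m\Theta\rceil$ and $p=e^3L/V^m$. Since $4e^3<81$, it suffices to prove $Q+1\ge1/(4mp)$. This is trivial unless $p<1/(2m+1)$, which we assume.

**Step 1: a distribution of good points.** To a word $(j_1,\dots,j_m)$ assign the weight $\prod_i\pi_{j_i}$ and the point of $X$ whose $i$th pair of coordinates is $(\theta_{j_i}v_{j_i},\,v_{j_i})$. At this point $F=\sum_i\theta_{j_i}$. Let $Z(s)$ be the total weight of the words with $F\le s$.

Every word has $\alpha F\in[l-1,l]$ for some $l\in\{1,\dots,L\}$. Hence $V^m\le\sum_{l=1}^Le^{1-l}Z(l/\alpha)$, and there is $s>0$ with
$$Z(s)\ge V^me^{\alpha s-1}/L. \tag{5}$$
Let $A$ be the set of points of the words with $F\le s$. Let $\nu$ be the probability measure on $A$ obtained by normalizing the weights.

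**Step 2: a core with no good point.** Call $B\subset A$ *large* if $\nu(B)\ge1-p$, and put
$$K:=\bigcap_{B\text{ large}}\operatorname{conv}B .$$
Any $2m+1$ large sets have a common point, so $K$ is a nonempty polytope by Proposition 2. We claim that
$$F(y)>\alpha s+1\qquad\text{for all }y\in K. \tag{6}$$

Let $y=(u,v)\in X$ satisfy $F(y)\le\alpha s+1$, and put $t_i=u_i/v_i$. By (3), there are $\mu_i$ with $\sum_j\pi_je^{\mu_iv_j(t_i-\theta_j)}\le e^{t_i+1/m}$, where $v_j$ refers to the family $\pi$. The set
$$\mathcal H:=\Big\{(u',v'):\sum_i\mu_i(t_iv_i'-u_i')\ge0\Big\}$$
contains $y$ and has a convex complement. Since $e^z\ge1$ for $z\ge0$, the words whose points lie in $\mathcal H$ have total weight at most
$$\prod_{i=1}^m\sum_j\pi_je^{\mu_iv_j(t_i-\theta_j)}\le e^{F(y)+1}\le e^{\alpha s+2}.$$
By (5), $\nu(\mathcal H)\le p$. Thus $A\setminus\mathcal H$ is large, and its convex hull misses $y$. This proves (6).

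**Step 3: one added point is rarely noticed.** For $a\in A$, put $K_a=\operatorname{conv}(K\cup\{a\})$. We claim that every convex set $D$ disjoint from $K$ satisfies
$$\nu\{a:K_a\cap D\ne\emptyset\}\le2mp. \tag{7}$$

Every such $a$ lies in
$$\widehat D:=\{(1+\lambda)d-\lambda z:\ d\in D,\ z\in K,\ \lambda\ge0\}.$$
This set is convex because $D$ and $K$ are. It is disjoint from $K$, since otherwise some $d\in D$ would be a convex combination of two points of $K$.

Apply Proposition 2 to $\widehat D$ and the sets $\operatorname{conv}B$ with $B$ large. As $K\neq\emptyset$, the subfamily with empty intersection must include $\widehat D$. Hence there are at most $2m$ large sets such that each point of $A\cap\widehat D$ is missing from at least one of them. This proves (7).

**Step 4: the method.** For each $\varphi$, fix a minimizer $y_\varphi$ of $\varphi$ over $K$. On the instance $C=K_a$, answer the query $\varphi$ by $y_\varphi$ whenever this is a valid answer. It is invalid only if $K_a$ meets the convex set $\{y\in X:\varphi(y)<\varphi(y_\varphi)\}$, which is disjoint from $K$.

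Fix the random choices of the method. Consider the run in which every answer is $y_\varphi$, and let $\bar y$ be its output. Draw $a$ from $\nu$. By (7), the run on $K_a$ differs from this run with probability at most $2mpQ$.

On $K_a$ we have $\theta^*\le F(a)\le s$. By (6), the output $\bar y$ can be successful only if $\bar y\in K_a\setminus K$. By (7) with $D=\{\bar y\}$, this has probability at most $2mp$. Averaging over the random choices gives $1/2\le2mp(Q+1)$, as required.

**Step 5: the exponent.** For fixed $\pi$ and $\kappa$, the instances (4) satisfy (A1)–(A4) with $k=2m$ and $\Lambda=O(\sqrt m)$. An evaluation amounts to one projection, hence to one query. The function $F$ is Lipschitz on $X$ with constant $G=\sqrt m(1+\kappa\Theta)$.

If $x$ is an $(\alpha,\varepsilon)$-solution with $\varepsilon=1/(1+G)$, then $F(P_Cx)\le\alpha\theta^*+1$. Computing $P_Cx$ takes one more query. Letting $m\to\infty$ gives $E(\alpha,\kappa)\ge\ln V$. ∎

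### 4.2 Three Admissible Families

The first family matches Lemma 6.

**Lemma 9.** *For $1<\alpha<\kappa$, there is a $\kappa$-admissible family with*
$$\ln V(\pi)\ge\frac{\gamma^2\ln(e/\gamma)}{16\kappa}.$$

**Proof.** Put
$$\lambda=\frac{\gamma}{2\kappa},\qquad\Theta=\frac{\ln(e/\gamma)}{4(\kappa-1)},\qquad\tau(q)=\frac{\Theta\kappa q}{1+(\kappa-1)q}\quad(0\le q\le1).$$
Let $\ell$ be the tangent line to $\tau$ at $\lambda$. The family consists of the two triples
$$\big((1-\lambda)e^{\ell(0)},\,0,\,1\big)\qquad\text{and}\qquad\big(\lambda e^{\ell(1)},\,\Theta,\,\kappa\big).$$
By Jensen's inequality and the bound $\tau(\lambda)\ge\Theta\kappa\lambda(1-(\kappa-1)\lambda)$,
$$\ln V(\pi)\ge\tau(\lambda)-\alpha\Theta\lambda\ge\Theta\lambda(\kappa-1)(\gamma-\kappa\lambda)=\frac{\gamma^2\ln(e/\gamma)}{16\kappa}.$$

To check (3), write $t\in[0,\Theta]$ as $t=\tau(q)$, so that $(1-q)t+q\kappa(t-\Theta)=0$. For $0<q<1$, choose $\mu$ so that the two terms in (3) are in the proportion $(1-q):q$. The logarithm of their sum is then $\ell(q)-I(q)$, where
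$$I(q)=q\ln\frac q\lambda+(1-q)\ln\frac{1-q}{1-\lambda}.$$
For $q\in\{0,1\}$, the same value is approached as $\mu\to\pm\infty$. It therefore suffices to show $\ell(q)-\tau(q)\le I(q)$.

A direct computation, together with $1+(\kappa-1)q\ge\max\{1,\kappa q\}$, gives
$$\ell(q)-\tau(q)=\frac{\Theta\kappa(\kappa-1)(q-\lambda)^2}{(1+(\kappa-1)\lambda)^2(1+(\kappa-1)q)}\le\frac{\ln(e/\gamma)}4\,(q-\lambda)^2\min\Big\{\kappa,\frac1q\Big\}. \tag{8}$$
On the other hand,
$$I(q)\ge I_0(q):=q\ln\frac q\lambda-q+\lambda=\int_\lambda^q\ln\frac z\lambda\,dz .$$
The interval $(0,\sqrt\gamma/\kappa]$ contains $\lambda$, and $I_0''\ge\kappa/\sqrt\gamma\ge\frac\kappa2\ln(e/\gamma)$ on it. So for $q\le\sqrt\gamma/\kappa$,
$$I_0(q)\ge\frac\kappa4\ln(e/\gamma)\,(q-\lambda)^2.$$
For $q>\sqrt\gamma/\kappa$ we have $q/\lambda>2/\sqrt\gamma$, and concavity of the logarithm gives
$$I_0(q)\ge\frac{q-\lambda}2\ln\frac q\lambda\ge\frac{(q-\lambda)^2}{4q}\ln\frac4\gamma .$$
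In both cases $I_0(q)$ is at least the right-hand side of (8). ∎

The second family is used when $\alpha$ is close to $1$.

**Lemma 10.** *There is a $\kappa$-admissible family with $V(\pi)\ge\frac1{3e}\sqrt{\rho/(\alpha-1)}$.*

**Proof.** Put $a=\alpha-1$ and $v(t)=1+(\kappa-1)at$, so that $v(t)\in[1,\kappa]$ for $t\in[0,1/a]$. For $j=0,\dots,\lfloor\sqrt{\rho/a}\rfloor$, let
$$\theta_j=\frac j{\sqrt{\rho a}}\le\frac1a,\qquad v_j=v(\theta_j),\qquad\pi_j=\tfrac13e^{\theta_j}.$$
Each term of $V(\pi)$ is at least $1/(3e)$, which gives the bound on the value.

For $t\in[0,1/a]$, take $\mu=1/v(t)$. Then
$$\theta_j+\mu v_j(t-\theta_j)=t-\frac{(\kappa-1)a(\theta_j-t)^2}{v(t)}\le t-\big(j-t\sqrt{\rho a}\big)^2 .$$
Since $\sum_{j\in\mathbb Z}e^{-(j-z)^2}\le1+\sqrt\pi<3$ for every real $z$, (3) follows. ∎

The third family gives the exact base.

**Lemma 11.** *Let $0<h\le1/2$ and $J=\big\lceil\frac{\ln(1/h)}{(\alpha-1)h}\big\rceil$. If $\kappa\ge h^{-J}$, there is a $\kappa$-admissible family with $\max_j\theta_j=Jh$ and*
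$$V(\pi)\ge e^{-(\alpha+5)h}\frac{\alpha}{\alpha-1}.$$

**Proof.** Put $\omega_0=1$ and $\omega_j=e^{jh}-e^{(j-1)h}$ for $j\ge1$. For $j=0,\dots,J$, let
$$\theta_j=jh,\qquad v_j=h^{-j},\qquad\pi_j=e^{-3h}\omega_j .$$

Given $t\ge0$, take $i=\lceil t/h\rceil$ and $\mu=h^{i-1}$. Then $\mu v_j(t-\theta_j)\le(i-j)h^{i-j}$. This is at most $h$ for $j\le i$, and at most $-(j-i)/h$ for $j>i$. Since $\sum_{j\le i}\omega_j=e^{ih}$ and $\omega_j\le e^{jh}$, we get
$$\sum_{j=0}^J\omega_je^{\mu v_j(t-\theta_j)}\le e^{ih}\Big(e^h+\frac1{e^{1/h-h}-1}\Big)\le e^{t+h}(e^h+h)\le e^{t+3h}.$$
This proves (3). Finally,
$$e^{3h}V(\pi)\ge1+e^{-\alpha h}\int_0^{Jh}e^{-(\alpha-1)z}\,dz\ge1+\frac{e^{-\alpha h}(1-h)}{\alpha-1}\ge e^{-(\alpha+2)h}\frac\alpha{\alpha-1}.\qquad∎$$

We can now match Theorem 7.

**Theorem 12.** *For all $1<\alpha<\kappa$,*
$$\frac r{2560}\le E(\alpha,\kappa)\le2048\,r .$$
*Moreover, for every $\alpha>1$,*
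$$\lim_{\kappa\to\infty}E(\alpha,\kappa)=\ln\frac\alpha{\alpha-1}.$$

**Proof.** The upper bounds are given by Theorem 7. The limit then follows from Proposition 8 and Lemma 11, since $h$ can be arbitrarily small. For the remaining inequality, put $\xi=\rho/(\alpha-1)$.

**Case 1.** Assume that $\xi\ge10^4$. By Proposition 8 and Lemma 10,
$$E(\alpha,\kappa)\ge\tfrac12\ln\xi-\ln(3e)\ge\tfrac14\ln(1+\xi)\ge r/4 .$$

**Case 2.** Assume that $\xi<10^4$. Then $\ln(1+\xi)\le20/\alpha$. Indeed, the left-hand side is below $10$, which settles $\alpha\le2$, and $\xi\le2/\alpha$ for $\alpha\ge2$.

Apply Lemma 9 with $\kappa'=\min\{\kappa,2\alpha\}$ in place of $\kappa$. The resulting family is also $\kappa$-admissible. The corresponding $\gamma'$ either equals $\gamma$ or is at least $1/2$, so $\gamma'^2\ln(e/\gamma')\ge\frac14\gamma^2\ln(e/\gamma)$. By Proposition 8,
$$E(\alpha,\kappa)\ge\frac{\gamma^2\ln(e/\gamma)}{128\,\alpha}\ge\frac r{2560}.\qquad∎$$

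When $\kappa$ is unrestricted, no limit in $m$ is needed.

**Theorem 13.** *Let $Q(m,\alpha)$ be the least number of queries with which a randomized method finds, with probability at least $1/2$, a point $x\in C$ with $F(x)\le\alpha\theta^*$ on every instance with $m$ ratios and arbitrary $\kappa$ and $\Lambda$. For all $m\ge2$ and $\alpha>1$,*
$$\frac1{1800\,m^2\ln m}\Big(\frac\alpha{\alpha-1}\Big)^{m-1}-1\ \le\ Q(m,\alpha)\ \le\ \Big\lceil\Big(\frac\alpha{\alpha-1}\Big)^{m-1}\Big\rceil .$$

**Proof.** Draw $w$ uniformly from the unit simplex, and query the quasi-convex function $\varphi=\max_if_i/(w_ig_i)$. We have $F\le\varphi$ on $X$. By (2), $\varphi(x^*)\le\alpha\theta^*$ with probability at least $(1-1/\alpha)^{m-1}$; this is trivial if $\theta^*=0$. Repeating and keeping the best answer proves the upper bound.

The lower bound is negative for $\alpha>m$, so let $\alpha\le m$. Use Lemma 11 with $h=1/((\alpha+5)m)\ge m^{-4}$ and $\Theta=Jh$. Then $V(\pi)^m\ge e^{-1}(\frac\alpha{\alpha-1})^m$ and
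$$\lceil\alpha m\Theta\rceil\le2+\frac{\alpha}{\alpha-1}\,m\ln\frac1h\le\frac{\alpha}{\alpha-1}\,8m\ln m .$$
Proposition 8 gives the claim, since $81\cdot8e<1800$. ∎

### 4.3 Explicit Linear Instances

The threshold $\kappa$ persists when the constraints are given in full.

**Theorem 14.** *Fix a rational $\kappa>1$. Consider sums of ratios of rational affine functions over a polytope given by rational linear constraints, on which the numerators are nonnegative and the denominators lie in $[1,\kappa]$. One linear program yields a $\kappa$-approximation. For every constant $\alpha<\kappa$, finding an $\alpha$-approximation is NP-hard.*

**Proof.** Since $F\le\sum_if_i\le\kappa F$, a minimizer of $\sum_if_i$ is a $\kappa$-approximation.

For hardness, take a game from Proposition 3. The variables are a probability vector $p_a$ on the labels of each vertex $a\in U\cup W$. For each edge $(a,b)$, impose the linear constraint that $p_b$ is the image of $p_a$ under $\phi_{ab}$. Let
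$$F(p)=\sum_{a\in U}\sum_{l\in\Sigma_U}\frac{\kappa\,p_a(l)}{1+(\kappa-1)p_a(l)}.$$
If the game has value $1$, a satisfying labeling gives a feasible point with $F=|U|$.

Suppose that the value is at most $\delta$, and let $p$ be any feasible point. Label the vertices independently according to $p$. An edge $(a,b)$ is satisfied with probability $\|p_b\|^2\ge\|p_a\|^2$. By regularity, $\sum_{a\in U}\|p_a\|^2\le\delta|U|$. Using $1/(1+z)\ge1-z$, we obtain
$$F(p)\ge\kappa|U|-\kappa(\kappa-1)\sum_{a\in U}\|p_a\|^2\ge\kappa\big(1-(\kappa-1)\delta\big)|U| .$$
For small $\delta$ this exceeds $\alpha|U|$. An empty polytope can occur only in the second case and is detected by linear programming. Hence an $\alpha$-approximation distinguishes the two cases. ∎

## 5 Incremental Fixed-Point Subgradient Splitting Method

The IFSSM of [15] sets $x^{0,n}=x^n$ and $\theta_{i,n}=f_i(x^n)/g_i(x^n)$. For $i=1,\dots,m$ it computes
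$$x^{i,n}=T_i\big(x^{i-1,n}-\eta_nd^{i,n}\big),\qquad d^{i,n}=f_i'(x^{i-1,n})+\theta_{i,n}h_i'(x^{i-1,n}),$$
and then it puts $x^{n+1}=x^{m,n}$. The step sizes are positive, with $\sum\eta_n=\infty$ and $\sum\eta_n^2<\infty$.

The analysis in [15, Section 4] replaces the sum $\sum_ig_i(z)\big(f_i(z)/g_i(z)-\theta_{i,n}\big)$ by the product $\big(\sum_ig_i(z)\big)\big(F(z)-F(x^n)\big)$. This step is not valid, and it does not occur in their single-ratio analysis. The correct guarantee is as follows.

**Theorem 15.** *If all $x^{i,n}$ lie in $X$, then $\{x^n\}$ has a cluster point $\bar x\in C$ with $F(\bar x)\le\kappa\theta^*$. The factor $\kappa$ cannot be decreased, even for $m=2$ and $k=1$.*

**Proof.** Put $B=\Lambda(1+\Lambda)$ and $\Delta_n=\sum_i\|x^{i,n}-x^{i-1,n}\|$. The function $\varphi_{i,n}=f_i-\theta_{i,n}g_i$ is convex, is $B$-Lipschitz on $X$, and vanishes at $x^n$. The vector $d^{i,n}$ is a subgradient of it at $x^{i-1,n}$, of norm at most $B$. Hence
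$$\langle d^{i,n},x^{i,n}-x^*\rangle\ge-\varphi_{i,n}(x^*)-B\Delta_n .$$
By (1),
$$\|x^{i,n}-x^*\|^2\le\|x^{i-1,n}-x^*\|^2-\|x^{i,n}-x^{i-1,n}\|^2-2\eta_n\langle d^{i,n},x^{i,n}-x^*\rangle .$$
By (A2) and (A3), $-\sum_i\varphi_{i,n}(x^*)\ge F(x^n)-\kappa\theta^*$. We sum over $i$, using $\sum_i\|x^{i,n}-x^{i-1,n}\|^2\ge\Delta_n^2/m$ and $2mB\eta_n\Delta_n\le\Delta_n^2/(2m)+2m^3B^2\eta_n^2$. This gives
$$\|x^{n+1}-x^*\|^2\le\|x^n-x^*\|^2-\eta_nc_n+2m^3B^2\eta_n^2,$$
where
$$c_n:=2\big(F(x^n)-\kappa\theta^*\big)+\frac{\Delta_n^2}{2m\eta_n}.$$

The step-size conditions force $\liminf c_n\le0$. Choose a subsequence along which $\limsup c_n\le0$ and $x^n\to\bar x\in X$. Along it $\Delta_n^2=O(\eta_n)\to0$, so $x^{i,n}\to\bar x$ for every $i$. By continuity, $T_i\bar x=\bar x$ for all $i$ and $F(\bar x)\le\kappa\theta^*$.

For sharpness, let $1/\kappa<a<1$, $X=[0,1]$, $T_1=T_2=P_X$, and
$$f_1(x)=a(1-x),\qquad g_1=1,\qquad f_2(x)=x,\qquad g_2=\kappa .$$
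Then $x^{n+1}\le\max\{0,\;x^n-(1-a)\eta_n\}$. From every starting point in $X$, the iterates reach $0$ in finitely many steps and stay there. This point is the global *maximizer* of $F$, and $F(0)/\theta^*=a\kappa\to\kappa$ as $a\to1$. ∎

For $\kappa\ge3$, this example satisfies every assumption of [15, Section 4], including the condition $m+N\le M$.

## 6 Concluding Remarks

For sums of many ratios, the range $\kappa$ of the denominators separates polynomial from exponential cost. The IFSSM reaches the factor $\kappa$, and no polynomial method reaches a smaller constant factor. Below the threshold, the MFSSM attains the optimal exponent up to absolute constants, and it attains the exact exponent as $\kappa\to\infty$. Since the lower bounds allow exact convex subproblems, solving such subproblems can improve the exponent by at most a constant factor.

Two questions remain open. The first is the exact value of $E(\alpha,\kappa)$ for finite $\kappa$, and in particular whether it equals the supremum of $\ln V(\pi)$ over admissible families. The second concerns explicit linear instances. For these we proved the threshold, whereas our exponential lower bounds are oracle bounds.
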